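# Straggler Mitigation in Robust Regression: A Log-Star Law for Data Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoding the data lets a distributed solver ignore its slowest nodes, while the remaining nodes compute as if their data were uncoded. For least squares, constant redundancy makes the resulting solution nearly optimal, whatever the number $m$ of nodes. We determine what this scheme achieves for least absolute deviations, and for every $\ell_q$ loss with $1\le q<2$. Suppose the server waits for a fraction $\eta$ of the nodes. For least absolute deviations, the best worst-case approximation ratio at any fixed redundancy above $1/\eta$ is $(1+o(1))\,\eta^{-1}\log^* m$. For a fixed ratio between $1+L/\eta$ and $1+(L+1)/\eta$, the necessary and sufficient redundancy is of the order of the $L$-fold iterated logarithm of $m$. For $1<q<2$ the same laws hold, with thresholds given by a generalized Kantorovich constant. The lower bounds apply to all encoding matrices. They are attained by layers of sparse sketches once the number of data points exceeds a fixed power of $m$.

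## 1 Introduction

A synchronous distributed computation runs at the speed of its slowest node. Karakus, Sun, Diggavi and Yin [1] proposed to store a redundant linear encoding of the data, run an ordinary solver on it, and use only the first $k$ of the $m$ responses. Nothing is decoded. For least squares they showed that a redundancy independent of $m$ gives a good approximate solution for every choice of the stragglers.

They also suggested that the approach should extend to non-smooth objectives. Their later work [2] allows non-smooth regularizers, but the loss on the encoded samples remains quadratic. We ask what happens when the loss itself is changed, and consider

$$\min_{w\in\mathbb R^p} f(w):=\|Xw-y\|_q^q, \tag{1}$$

where $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. The range $1\le q<2$ is standard in robust regression, and $q=1$ is least absolute deviations. If the set $A$ of nodes responds, the system works on

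$$\min_{w\in\mathbb R^p}\widetilde f_A(w):=\|S_A(Xw-y)\|_q^q, \tag{2}$$

where $S_A$ consists of the rows of the encoding matrix $S$ held by those nodes. How good can the solution of (2) be for (1), at a given redundancy?

The codes of [1] spread each data point over all nodes while nearly preserving the Euclidean norm. For $q\ne2$, mixing data points changes the loss. Replication avoids mixing, but needs redundancy greater than $m-k$, since otherwise some point can be lost altogether. To our knowledge, no scheme in this model with redundancy $o(m)$ was known to give a bounded worst-case ratio for any $q\ne2$.

This paper makes three contributions. (i) For $1\le q<2$, we show that the redundancy needed for a given ratio is a staircase with steps of order $m,\log m,\log\log m,\dots$, and we locate every step exactly. (ii) At constant redundancy, we show that the best ratio grows like $\log^*m$, and we find the leading constant. (iii) For $q>2$, we show that every bounded ratio needs redundancy of order $m$.

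**Related work.** Encoded least squares is analyzed in [1, 2, 3], and its spectral condition is closely related to numerically erasure-robust frames [4]. For general losses, gradient coding [5] recovers exact gradients with redundancy $m-k+1$. Less replication suffices when stragglers are random [6, 7]. Coded matrix multiplication [8] and Lagrange coding [9] are exact at constant redundancy for linear and fixed-degree polynomial computations. They decode at the server, so our lower bounds do not apply to them.

Several of our tools have precedents. Dor [10] showed that a copy of the $\ell_q$ basis in $L_q$, $q\neq2$, has substantial parts on disjoint sets. This is the phenomenon behind the first scale of our lower bound. Cancellation within rows underlies the lower bounds for linear dimension reduction in [11, 12], and [12] uses random test vectors at many sparsity levels. Sparse matrices that preserve the $\ell_q$ norms of sparse vectors are studied in [13, 14, 15]. Cascades of shrinking layers are familiar from erasure codes [16], and layers designed for separate weight ranges lead to slowly growing functions in [17]. What we add is an analysis of how cancellation interacts with the erasure of whole nodes, which produces the iterated logarithms and the exact thresholds.

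## 2 Encoded Regression Framework

A *code with redundancy $\beta$* is a matrix $S=[S_i]_{i\in[m]}$ with $n$ columns, in which each block $S_i$ has at most $\beta n/m$ rows. Node $i$ stores $(S_iX,S_iy)$ and returns subgradients of its local loss. We fix $\eta\in(0,1)$ and assume that $k=\eta m$ is an integer. The letter $A$ always denotes a set of $k$ nodes, and $S_A=[S_i]_{i\in A}$. A vector norm without a subscript is the $\ell_q$ norm.

The *approximation ratio* $\rho(S)$ is the least $\rho\in[1,\infty]$ such that

$$f(\widetilde w)\le\rho\,\min_w f(w)$$

for all $p,X,y,A$ and every minimizer $\widetilde w$ of $\widetilde f_A$. The analogue of the spectral condition in [1] is a bound on the *distortion*

$$\kappa(S)=\max_A\ \max_{\|u\|=\|v\|=1}\frac{\|S_Av\|^q}{\|S_Au\|^q}.$$

Comparing the residuals of $\widetilde w$ and of a true minimizer gives $\rho(S)\le\kappa(S)$. Both quantities are infinite if some $S_A$ has a kernel, which always happens when $\beta<1/\eta$.

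Logarithms are natural. We write $\log^{(0)}m=m$ and $\log^{(L+1)}m=\log\log^{(L)}m$, and $\log^*m$ is the least $L$ with $\log^{(L)}m\le1$.

## 3 Redundancy and Approximation Analysis

Let $c_1=1$ and $\mathcal R_1(K)=K$. For $q>1$ and $K>1$, let $q'=q/(q-1)$ and

$$c_q=\frac{(q-1)^{q-1}}{q^q},\qquad \mathcal R_q(K)=c_q\,\frac{(K^{q'}-1)^q}{(K-1)^{q-1}(K^{q'}-K)}, \tag{3}$$

with $\mathcal R_q(1)=1$. This function comes from Specht's reverse inequality for power means [18]. At $q=2$ it is the Kantorovich constant $(K+1)^2/(4K)$. Define thresholds $1=\rho_0<\rho_1<\cdots$ by

$$\rho_L=\mathcal R_q(1+L/\eta).$$

Below, $C_q$ is a constant depending only on $q$.

**Fixed approximation ratio.** The first theorem gives the redundancy needed between any two consecutive thresholds.

**Theorem 1.** *Fix $1\le q<2$, an integer $L\ge0$, and $\rho_L<\rho<\rho_{L+1}$. As $m\to\infty$, uniformly over $n\ge m^{C_q}$, the least redundancy of a code with $\rho(S)\le\rho$ is*

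$$\Theta\big(\log^{(L)}m\big).$$

*The lower bound holds for every $n$.*

Appendix B contains the proof. The lower bound sorts the entries in each row of $S$ by size. A typical data point is among the $t$ largest entries of only $O(\beta t)$ rows, so random stragglers erase all of these rows with probability $e^{-O(\beta t)}$. Put random signs on the points for which this happens. Entries beyond position $e^{O(\beta t)}$ mostly cancel, so the entries between the two positions must carry substantial weight. Repeating the argument gives a tower of disjoint ranges, each of which must carry weight. A single data point whose rows all survive is then counted once for each range.

**Fixed redundancy.** When $\beta$ is constant, the tower has about $\log^*m$ levels.

**Theorem 2.** *Fix $1\le q<2$ and $\beta>1/\eta$. As $m\to\infty$, uniformly over $n\ge m^{C_q}$, the infimum of $\rho(S)$ over codes with redundancy $\beta$ is*

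$$\Big(\frac{c_q}{\eta}+o(1)\Big)\log^*m .$$

*The lower bound holds for every $n$.*

Thus no constant redundancy gives a bounded ratio, although the growth is extremely slow. The leading term does not depend on $\beta$. The lower bounds in both theorems use problems with a single feature, $p=1$.

**Losses above the quadratic.** For $q>2$ there is no staircase.

**Theorem 3.** *For $q>2$, every code with redundancy $\beta$ satisfies*

$$\rho(S)\ge\frac{6^{-q}}2\Big(\frac{(1-\eta)m}{4\beta}\Big)^{q/2-1}.$$

Together with the Gaussian codes of [1], Theorems 2 and 3 show that $q=2$ is the only exponent in $[1,\infty)$ for which redundancy and ratio can both stay bounded.

**Changing stragglers.** Our codes satisfy, for some $\lambda>0$ and $\bar\kappa$,

$$\lambda\|x\|^q\le\|S_Ax\|^q\le\lambda\bar\kappa\|x\|^q\qquad\text{for all }A,x. \tag{4}$$

This gives a guarantee along every sequence of responding sets.

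**Proposition 1.** *Assume (4). Let $\mathcal C$ be a compact convex set of diameter $D$, on which all subgradients of all $\widetilde f_A$ have Euclidean norm at most $G$. Run $T$ projected subgradient steps of size $D/(G\sqrt T)$, using an arbitrary $\widetilde f_{A_t}$ at step $t$. The average iterate satisfies*

$$f(\bar w)\le\bar\kappa\min_{\mathcal C}f+\frac{DG}{\lambda\sqrt T}.$$

*Proof.* The regret bound for online gradient descent [19] gives $\sum_t\widetilde f_{A_t}(w_t)\le\sum_t\widetilde f_{A_t}(w)+DG\sqrt T$ for all $w\in\mathcal C$. Apply (4) to both sides and use the convexity of $f$. ∎

For $q=1$, the upper bounds of Theorems 1 and 2 are proved for $\bar\kappa$. The same ratios are therefore attained when the stragglers change at every step.

**Generalizations.** Let $\ell\ge0$ be a nonconstant convex Lipschitz loss, such as the Huber, quantile or hinge loss. Suppose (4) holds with $\sum_j\ell(x_j)$ in place of $\|x\|^q$, and likewise for $S_Ax$. Add the inequalities for $tx$ and $-tx$, divide by $t$, and let $t\to\infty$. This yields (4) with $q=1$. Our lower bounds for $q=1$ therefore apply to $\bar\kappa$ for all these losses.

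## 4 Code Design

The codes combine replication with sketches that protect a small, unknown set of points. Throughout this section $1\le q<2$.

**Sparse sketches.** Let $\xi$ have independent entries, equal to $+1$ and $-1$ with probability $1/(2r^2)$ each and to $0$ otherwise. Define

$$\Psi_r(x)=r^2\,\mathbb E|\xi^\top x|^q .$$

**Lemma 1.** *There is an integer $g=g(q)\ge2$ such that, for every sufficiently large integer $r$, some $H_r\in\mathbb R^{r^{g-1}\times r^g}$ satisfies*

$$\big|\,\|H_rx\|^q-\Psi_r(x)\big|\le\|x\|^q/r\qquad\text{for all }x.$$

*Moreover, $(1-1/r)\|x_B\|^q\le\Psi_r(x)\le\|x\|^q$ whenever $|B|\le r$.*

The proof is in Appendix A. The sketch compresses by a factor $r$, detects the loss on any $r$ points, and never exceeds the total loss by much. At $q=2$ these three properties are incompatible, as the trace of $H_r^\top H_r$ shows.

**Layered codes.** Choose $L\ge1$ and powers of two $d_1$ and $d_2<\dots<d_{L+1}$. Put $b_1=1$, and for $l\ge2$ put $r_l=d_l^2$ and $b_l=r_l^g$. Divide $b_{L+1}$ data points into consecutive *level-$l$ blocks* of size $b_l$. The sketch of a level-1 block is the point itself. The sketch of a level-$l$ block is its image under $H_{r_l}$.

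For $l\le L$, send $d_l$ copies of each level-$l$ sketch, scaled by $(\eta d_l)^{-1/q}$, to independent uniformly random nodes. Send the top sketch, scaled by $k^{-1/q}$, to every node. Then

$$\|S_Ax\|^q=\sum_j\omega_j|x_j|^q+\sum_{l=2}^{L+1}\ \sum_{I\text{ of level }l}\omega_I\|H_{r_l}x_I\|^q , \tag{5}$$

where the weights depend on $A$. They lie in $[0,1/\eta]$ at levels $l\le L$, and the top weight is $1$. The total weight above any point is thus at most $1+L/\eta$.

**Redundancy requirements.** With $d_1=O(\log m)$, only $O(m)$ points lose too many copies, whichever nodes straggle. A single top sketch protects them, which gives the case $L=1$. In general, level $l$ fails on a fraction $e^{-\Omega(d_l)}$ of its blocks. The next level can therefore compress exponentially more, and can be replicated exponentially more often. Each level $l\ge2$ adds at most $1/d_l$ to the redundancy, and removes one logarithm from $d_1$.

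## 5 Numerical Values

The table evaluates the thresholds from (3), rounded to two decimals. Each column gives the ratio above which the stated order of redundancy suffices, and below which it does not.

| | $\log m$ | $\log\log m$ | $\log\log\log m$ |
|---|---|---|---|
| $q=1,\ \eta=1/2$ | 3 | 5 | 7 |
| $q=1,\ \eta=3/4$ | 2.33 | 3.67 | 5 |
| $q=3/2,\ \eta=1/2$ | 1.50 | 2.21 | 2.96 |
| $q=3/2,\ \eta=3/4$ | 1.29 | 1.73 | 2.21 |

These are asymptotic limits, and we report no experiments. The construction is probabilistic, and the exponent $C_q$ from our proof is large. We do not determine the redundancy exactly at a threshold $\rho_L$ with $L\ge1$, or the optimum for small $n$.

## References

[1] C. Karakus, Y. Sun, S. Diggavi, W. Yin. Straggler mitigation in distributed optimization through data encoding. *NIPS*, 2017. arXiv:1711.04969.

[2] C. Karakus, Y. Sun, S. Diggavi, W. Yin. Redundancy techniques for straggler mitigation in distributed optimization and learning. *JMLR* 20, 2019. arXiv:1803.05397.

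[3] A. S. Avestimehr, S. M. Mousavi Kalan, M. Soltanolkotabi. Fundamental resource trade-offs for encoded distributed optimization. arXiv:1804.00217.

[4] M. Fickus, D. G. Mixon. Numerically erasure-robust frames. arXiv:1202.4525.

[5] R. Tandon, Q. Lei, A. G. Dimakis, N. Karampatziakis. Gradient coding: avoiding stragglers in distributed learning. *ICML*, 2017.

[6] R. Bitar, M. Wootters, S. El Rouayheb. Stochastic gradient coding for straggler mitigation in distributed learning. arXiv:1905.05383.

[7] V. Gandikota, A. Mazumdar, A. S. Rawat. Reliable distributed clustering with redundant data assignment. arXiv:2002.08892.

[8] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, K. Ramchandran. Speeding up distributed machine learning using codes. *IEEE Trans. Inf. Theory* 64, 2018.

[9] Q. Yu, S. Li, N. Raviv, S. M. Mousavi Kalan, M. Soltanolkotabi, A. S. Avestimehr. Lagrange coded computing: optimal design for resiliency, security, and privacy. *AISTATS*, 2019.

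[10] L. E. Dor. On projections in $L_1$. *Ann. of Math.* 102, 1975.

[11] M. Charikar, A. Sahai. Dimension reduction in the $\ell_1$ norm. *FOCS*, 2002.

[12] R. Wang, D. P. Woodruff. Tight bounds for $\ell_p$ oblivious subspace embeddings. arXiv:1801.04414.

[13] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

[14] Z. Allen-Zhu, R. Gelashvili, I. Razenshteyn. Restricted isometry property for general $p$-norms. *SoCG*, 2015.

[15] V. Guruswami, P. Manohar, J. Mosheiff. $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578.

[16] M. Luby, M. Mitzenmacher, A. Shokrollahi, D. Spielman. Efficient erasure correcting codes. *IEEE Trans. Inf. Theory* 47, 2001.

[17] A. Gál, K. A. Hansen, M. Koucký, P. Pudlák, E. Viola. Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates. *STOC*, 2012.

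[18] W. Specht. Zur Theorie der elementaren Mittel. *Math. Z.* 74, 1960.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Lemmas

Let $\psi(s)=|s|^{q-1}\operatorname{sgn}s$, with $\psi(0)=0$, applied entrywise to vectors. Write

$$\Phi_A(z)=\|S_Az\|^q,\qquad \phi_A(z)=S_A^\top\psi(S_Az).$$

Then $q\phi_A(z)$ is a subgradient of $\Phi_A$ at $z$, and $\phi_A(z)^\top z=\Phi_A(z)$.

**Lemma 2.** *Let $q\ge1$. If $\rho=\rho(S)<\infty$, then every $S_A$ is injective, $\kappa(S)\le6^q\rho$, and*

$$\phi_A(z)^\top v\le\rho^{1/q}\,\Phi_A(z)\,\frac{\|v\|}{\|z\|}\qquad\text{for all }A,\ v,\ z\ne0. \tag{6}$$

*Conversely, if $q>1$ and every $S_A$ is injective, then*

$$\rho(S)^{1/q}\le\max_A\max_{\|z\|=1}\frac{\|\phi_A(z)\|_{q'}}{\Phi_A(z)}. \tag{7}$$

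*Proof.* If $S_Az=0$ with $z\ne0$, take $X=z$ and $y=0$. Then $w=1$ minimizes $\widetilde f_A$ and $f(1)>0=\min f$, so $\rho=\infty$.

For (6), assume the left side is positive, and let $v'=\Phi_A(z)v/(\phi_A(z)^\top v)$. Take $X=v'-z$ and $y=-z$. Since $\phi_A(z)^\top X=0$, the point $w=0$ minimizes $\widetilde f_A$. Hence $\|z\|^q=f(0)\le\rho f(1)=\rho\|v'\|^q$, which is (6).

Given unit vectors $u,v$, let $z=u\pm3v\,\|S_Au\|/\|S_Av\|$, with the sign chosen so that $\|z\|\ge1$. Then $\|S_Az\|\ge2\|S_Au\|$, so Hölder's inequality gives $\phi_A(z)^\top u\le\Phi_A(z)/2$. Applying (6) to $z-u$ gives $\frac12\le3\rho^{1/q}\|S_Au\|/\|S_Av\|$. Thus $\kappa(S)\le6^q\rho$.

For (7), let $z$ and $z^*$ be the residuals of minimizers of $\widetilde f_A$ and $f$. Optimality of $z$ gives $\Phi_A(z)=\phi_A(z)^\top z^*\le\|\phi_A(z)\|_{q'}\|z^*\|$. The claim follows by homogeneity. ∎

**Lemma 3.** *Let $1\le q\le2$, and for real $s,t$ put $[s,t]=\frac s2\big(\psi(s+t)+\psi(s-t)\big)$. Then*

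$$\max\{0,\ |s|^q-|t|^q\}\le[s,t]\le|s|^q .$$

*Proof.* The expression is even in each argument, so let $s,t\ge0$. It is nonnegative because $\psi$ is odd and nondecreasing. If $t\le s$, the upper bound follows from concavity of $\psi$ on $[0,\infty)$. If $t>s$, it follows from $\psi(t+s)-\psi(t-s)\le\psi(2s)\le2\psi(s)$. Finally,

$$[s,t]+[t,s]=\tfrac12\big(|s+t|^q+|s-t|^q\big)\ge s^q,$$

and $[t,s]\le t^q$. ∎

For $\theta>0$ and $\alpha\ge1$, define

$$Q(K;\theta,\alpha)=\Big(\frac{1+\alpha\theta K}{1+\theta K}\Big)^q\frac{1+\theta}{1+\alpha^q\theta}.$$

**Lemma 4.** *Let $1\le q\le2$. Then $\mathcal R_q(K)=\sup_{\theta,\alpha}Q(K;\theta,\alpha)$ for $K\ge1$. This function is continuous and strictly increasing, is at least $K/4$, and is asymptotic to $c_qK$ as $K\to\infty$. If $q>1$, every random variable $W\in[1,K]$ satisfies*

$$(\mathbb EW^{q'})^{1/q'}\le\mathcal R_q(K)^{1/q}\,\mathbb EW. \tag{8}$$

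*Proof.* For $q=1$ we have $Q\le K$, and $Q\to K$ when $\alpha\to\infty$ and then $\theta\to0$. The case $K=1$ follows from Jensen's inequality.

Let $q>1$ and $K>1$, and put $a=K^{q'}-1$, $b=K-1$ and $t=\theta/(1+\theta)$. By Hölder's inequality, $Q$ is largest at $\alpha=K^{q'-1}$, where it equals

$$(1+at)^{q-1}/(1+bt)^q.$$

This expression is $1$ at $t=0$ and $t=1$, and exceeds $1$ between them by Jensen's inequality. At its only critical point, $1+at=(q-1)(a-b)/b$ and $1+bt=q(a-b)/a$. Substitution gives (3).

As a maximum over $t\in[0,1]$, $\mathcal R_q$ is continuous. It is strictly increasing because $Q$ is strictly increasing in $K$ when $\alpha>1$. Formula (3) gives the asymptotics, and also $\mathcal R_q(K)\ge c_q(a/b)^{q-1}\ge c_qK$. Here

$$c_q=\sup_{s>0}\frac{s^{q-1}}{(1+s)^q}\in[1/4,1], \tag{9}$$

an identity that also holds for $q=1$. For (8), replace $W$ by the $\{1,K\}$-valued variable with the same mean, which can only increase $\mathbb EW^{q'}$, and take $t=\mathbb P(W=K)$. ∎

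The next lemma supplies the straggler patterns. It keeps a prescribed set $F$ of nodes and erases the other nodes associated with a random set $J$ of data points.

**Lemma 5.** *Let $0<\epsilon\le\min(\eta,1-\eta)/8$ and let $F\subseteq[m]$ have size at most $\epsilon m$. Let $T_1,\dots,T_n\subseteq[m]$ be such that each node lies in at most $Dn/m$ of them. Suppose $hD\le\epsilon^2m$ for an integer $1\le h\le n$. Let $\pi$ be either $((1-\eta)/2)^{D/\epsilon}$ or $h/n$. Then there is a random pair $(A,J)$, with $J\subseteq[n]$, such that:*

1. *$F\subseteq A$, and $A\cap T_j\subseteq F$ for all $j\in J$;*
2. *$\mathbb P(j\in J)\le\pi$ and $\mathbb P(j\in J,\ i\in A)\le(\eta+3\epsilon)\pi$ for all $j$ and all $i\notin F$;*
3. *$\mathbb E|J|\ge(1-\epsilon)\pi n$ and $\mathbb E\big[|J|\mathbf 1_{i\in A}\big]\ge(\eta-3\epsilon)\pi n$ for all $i$.*

*Proof.* Suppose $Z$ is disjoint from $F$ and $|Z|\le\epsilon m$. If $A$ is uniform among the $k$-sets that contain $F$ and avoid $Z$, each remaining node lies in $A$ with probability

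$$\frac{k-|F|}{m-|F|-|Z|}\in[\eta-\epsilon,\ \eta+3\epsilon]. \tag{10}$$

For the first value of $\pi$, take $A$ uniform among the $k$-sets containing $F$. Call $j$ eligible if $|T_j|\le D/\epsilon$. At least $(1-\epsilon)n$ indices are eligible, and $D/\epsilon\le\epsilon m$. For eligible $j$, the event $A\cap T_j\subseteq F$ has probability at least $(1-\eta-\epsilon)^{|T_j|}\ge\pi$. On this event, put $j$ in $J$ according to an independent coin, chosen so that $\mathbb P(j\in J)=\pi$.

Given $j\in J$, (10) applies with $Z=T_j\setminus F$. This proves item 2. Each node lies in at most $\epsilon^2n$ of the $T_j$, so

$$\mathbb E\big[|J|\mathbf 1_{i\in A}\big]\ge(1-\epsilon-\epsilon^2)(\eta-\epsilon)\pi n\ge(\eta-3\epsilon)\pi n. \tag{11}$$

For $\pi=h/n$, choose a uniform $h$-set $J_0\subseteq[n]$ and let $Z=\bigcup_{j\in J_0}T_j\setminus F$. Each node lies in $Z$ with probability at most $hD/m\le\epsilon^2$, so $\mathbb P(|Z|>\epsilon m)\le\epsilon$. On that event take $J=\emptyset$ and any $A\supseteq F$. Otherwise take $J=J_0$ and choose $A$ as in (10). Items 1 and 2, the bound on $\mathbb E|J|$, and (11) follow in the same way. ∎

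**Lemma 6.** *Let $1\le q<2$, $0<\epsilon\le1/2$ and $K\ge1$. Let $\Phi$ be a function of the form (5), with weights in $[0,1/\eta]$ whose sum above each point is at most $K$. Suppose the points are partitioned into $B_1,\dots,B_{L+1}$ so that:*

- *$\omega_j\ge1-\epsilon$ for $j\in B_1$;*
- *for $l\ge2$, every level-$l$ block $I$ that meets $B_l$ has $\omega_I\ge1-\epsilon$ and $|I\cap B_l|\le r_l$.*

*Put $\delta=\sum_{l\ge2}1/(\eta r_l)$. Then, for $\|x\|=1$,*

$$1-\epsilon-2\delta\le\Phi(x)\le K+\delta. \tag{12}$$

*If $q>1$ and $\delta':=\delta^{1/q'}\le1/12$, then also*

$$\frac{\|\nabla\Phi(x)\|_{q'}}{q\,\Phi(x)}\le\mathcal R_q\Big(\frac K{1-\epsilon}\Big)^{1/q}\,\frac{1+72\delta'}{1-6\delta'}. \tag{13}$$

*Proof.* Obtain $\Phi_0$ from $\Phi$ by replacing each $\|H_{r_l}x_I\|^q$ with $\Psi_{r_l}(x_I)$. Lemma 1 gives

$$|\Phi(z)-\Phi_0(z)|\le\delta\|z\|^q,\qquad (1-\epsilon-\delta)\|z\|^q\le\Phi_0(z)\le K\|z\|^q .$$

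This proves (12).

Now let $q>1$. We first compare the gradients. From $|\psi(s)-\psi(t)|\le2|s-t|^{q-1}$ we get $|s+t|^q\le|s|^q+q\psi(s)t+2|t|^q$. The function $\Phi_0$ is a nonnegative combination of $q$-th powers of absolute values of linear forms. So for $\|v\|=1$ and $0<\tau\le1$,

$$\tau\nabla\Phi(x)^\top v\le\Phi(x+\tau v)-\Phi(x)\le\tau\nabla\Phi_0(x)^\top v+2K\tau^q+5\delta .$$

Taking $\tau=(\delta/K)^{1/q}$ gives $\|\nabla\Phi(x)-\nabla\Phi_0(x)\|_{q'}\le7\delta'K^{1/q}$.

Next we compute $\nabla\Phi_0$. For $j$ in a level-$l$ block $I$,

$$\tfrac1q\,\partial_j\Psi_{r_l}(x_I)=\mathbb E\,\psi(x_j+Z_j),\qquad Z_j=\sum_{i\in I\setminus\{j\}}\xi_ix_i .$$

Since $Z_j$ is symmetric, Lemma 3 shows that this is $\psi(x_j)$ times a number in $[0,1]$. Also,

$$|\psi(x_j)-\mathbb E\psi(x_j+Z_j)|\le2\,(\mathbb E|Z_j|^q)^{1/q'}\le2\big(\|x_I\|^q/r_l^2\big)^{1/q'}. \tag{14}$$

Hence $\frac1q\partial_j\Phi_0(x)=W_j^0\psi(x_j)$ with $0\le W_j^0\le K$. Let $W_j=\max(W_j^0,1-\epsilon)$. The quantity $(W_j-W_j^0)|\psi(x_j)|$ vanishes on $B_1$, and on $B_l$ it is at most the right side of (14). Summing $q'$-th powers and using $|I\cap B_l|\le r_l$ gives

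$$\big\|\tfrac1q\nabla\Phi_0(x)-(W_j\psi(x_j))_j\big\|_{q'}\le2\delta' .$$

Put $\overline W=\sum_jW_j|x_j|^q\ge1/2$ and $\mathcal R=\mathcal R_q(K/(1-\epsilon))$. Apply (8) to the values $W_j/(1-\epsilon)$ with probabilities $|x_j|^q$. This gives $\|(W_j\psi(x_j))_j\|_{q'}\le\mathcal R^{1/q}\overline W$. Together with $\Phi_0(x)=x^\top\nabla\Phi_0(x)/q$, we obtain

$$\tfrac1q\|\nabla\Phi(x)\|_{q'}\le\mathcal R^{1/q}\overline W+9\delta'K^{1/q},\qquad\Phi(x)\ge\overline W-3\delta' .$$

Divide, and use $K^{1/q}\le4\mathcal R^{1/q}$. ∎

**Proof of Lemma 1.** Averaging first over the signs of $\xi$ gives

$$\mathbb E|\xi^\top x|^q\le\mathbb E\Big(\sum_j\xi_j^2x_j^2\Big)^{q/2}\le\|x\|^q/r^2.$$

Jensen's inequality gives $\Psi_r(x)\ge\Psi_r(x_B)$. Keeping only the outcomes in which exactly one $\xi_j$ with $j\in B$ is nonzero gives $\Psi_r(x_B)\ge(1-|B|/r^2)\|x_B\|^q$. This proves the second claim.

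For the first, let $\gamma=1/q-1/2$, $s=r^{\lceil4/\gamma\rceil}\ge r^8$, $N=s^5$ and $b=rN$. Thus $b=r^g$ with $g=5\lceil4/\gamma\rceil+1$. Let $\Xi\in\mathbb R^{N\times b}$ have independent rows distributed as $\xi$, and put $H=(r^2/N)^{1/q}\Xi$.

An $N\times b$ matrix with $N\le b$ and independent centered entries bounded by $1$ has spectral norm $O(\sqrt b)$ with probability at least $1-2e^{-b}$ [20, Theorem 4.4.5]. On this event,

$$\|Hz\|\le r^2N^{-1/2}\|\Xi z\|_2=O(r^{5/2})\|z\|_2,\qquad\Psi_r(z)^{1/q}\le r^2\|z\|_2 . \tag{15}$$

Let $\mathcal N$ consist of the vectors in the unit $\ell_q$ ball with at most $s$ nonzero entries, all multiples of $s^{-2}$. Then $|\mathcal N|\le(3bs^2)^s=e^{O(s\log s)}$. For $x'\in\mathcal N$, the quantity $\|Hx'\|^q$ is an average of $N$ independent variables in $[0,r^2s]$ with mean $\Psi_r(x')$. By Hoeffding's inequality, it deviates from its mean by more than $r^{-2}$ with probability at most

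$$2\exp\big(-2N/(r^8s^2)\big)\le2e^{-2s^2}.$$

For large $r$, some $H$ therefore satisfies (15) and has no such deviation on $\mathcal N$.

Given $\|x\|=1$, keep its $s$ largest entries and round them toward zero to obtain $x'\in\mathcal N$. Then $\|x-x'\|_2\le s^{-\gamma}+s^{-3/2}\le2r^{-4}$. The seminorms $\|H\cdot\|$ and $\Psi_r^{1/q}$ are at most $2$ at $x'$. By (15), they change by $O(r^{-3/2})$ between $x'$ and $x$. Hence $\big|\|Hx\|^q-\Psi_r(x)\big|=O(r^{-3/2})$, which is at most $1/r$ for large $r$. ∎

## Appendix B. Proofs of Theorems 1, 2 and 3

Sort each row $a$ of $S$ by decreasing absolute value, breaking ties arbitrarily. Let $\operatorname{pos}(a,j)\in[n]$ be the position of column $j$ in this order. For real $t\ge0$, let $T_j(t)$ be the set of nodes that hold a row with $\operatorname{pos}(a,j)\le t$. Because a node has at most $\beta n/m$ rows,

$$\text{each node lies in at most }\beta tn/m\text{ of the sets }T_1(t),\dots,T_n(t). \tag{16}$$

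### B.1 Lower bounds in Theorems 1 and 2

Both follow from one estimate.

**Proposition 2.** *Let $1\le q<2$, let $L\ge1$ be an integer, and let $0<\epsilon\le\min(\eta,1-\eta)/8$. Put $K=1+L/\eta$ and $\chi=5+4/(2-q)$. Suppose that $\rho(S)\le\bar\rho$, that*

$$\beta\le\epsilon^\chi\log^{(L-1)}m,$$

*and that $K':=K-16000\,\bar\rho(K+\bar\rho)\epsilon/\eta$ is positive. Then $\rho(S)\ge Q(K';\theta,\alpha)$ for all $\theta\ge\epsilon$ and $\alpha\ge1$.*

*Proof.* By Lemma 2, $\kappa:=\kappa(S)\le36\bar\rho$. Injectivity gives $\beta\ge1$ and $\beta n\ge m$. Let $\nu_a=\sum_j|S_{aj}|^q$, and scale $S$ so that $\sum_a\nu_a=n$. Averaging $\Phi_A(e_j)\le\kappa\Phi_A(e_{j'})$ over $A$ and $j'$ shows that $\|Se_j\|^q\le\kappa$ for every $j$.

*Step 1: the scales.* Put $\Lambda=\epsilon^{-2/(2-q)}$, $h=\lceil\Lambda/\epsilon^2\rceil$ and $t_0=0$. Define

$$\pi_l=\Big(\frac{1-\eta}2\Big)^{\beta t_{l-1}/\epsilon}\ \ (1\le l\le L),\qquad\pi_{L+1}=\frac hn,\qquad t_l=\frac\Lambda{\pi_l}\ \ (1\le l\le L+1).$$

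For $l\le L$ we have $t_l\ge2^{t_{l-1}}>t_{l-1}$. The numbers $z_l=h\beta t_l/\epsilon^2$ satisfy $z_1\le\epsilon^{-\chi}\beta$. Since $h/\epsilon\ge2\log(2/(1-\eta))$, they also satisfy

$$z_l\le z_1e^{z_{l-1}/2}\le e^{z_{l-1}}\qquad(2\le l\le L).$$

Therefore $z_L\le m$, that is,

$$h\beta t_L\le\epsilon^2m. \tag{17}$$

It follows that $ht_L\le n$. In particular $1/\epsilon\le h\le n$ and $t_L\le t_{L+1}\le\epsilon^2n$. The masses

$$M_l=\frac1n\sum_{(a,j):\ t_{l-1}<\operatorname{pos}(a,j)\le t_l}|S_{aj}|^q\qquad(1\le l\le L+1)$$

involve disjoint sets of entries, so their sum is at most $1$. Fix an $l$ for which $M_l$ is smallest, and put $\pi=\pi_l$ and $Y=\eta M_l+5\epsilon$.

*Step 2: the stragglers.* Choose $j_0\in[n]$ uniformly. Let $F=T_{j_0}(t_L)$ if this set has at most $\epsilon m$ nodes. Otherwise call $j_0$ exceptional and let $F=\emptyset$. By (16) and (17), each node lies in $F$ with probability at most $\epsilon^2$, and at most $\epsilon n$ indices are exceptional.

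Given $j_0$, apply Lemma 5 with $T_j=T_j(t_{l-1})$ and $D=\beta t_{l-1}$. Then delete $j_0$ from $J$. The deletion lowers each expectation in item 3 by at most $\pi\le\epsilon\pi n$, so

$$\mathbb E\big[|J|\ \big|\ j_0\big]\ge(1-2\epsilon)\pi n,\qquad\mathbb E\big[|J|\mathbf 1_{i\in A}\ \big|\ j_0\big]\ge(\eta-4\epsilon)\pi n . \tag{18}$$

Let $x$ have independent random signs on $J$ and zeros elsewhere. Thus $\|x\|^q=|J|$ and $x_{j_0}=0$.

*Step 3: the code gives $x$ little weight.* For each row $a$, averaging over the signs gives

$$\mathbb E_{\rm signs}|(Sx)_a|^q\le\sum_{j\in J,\ \operatorname{pos}(a,j)\le t_l}|S_{aj}|^q+\Big(\sum_{j\in J,\ \operatorname{pos}(a,j)>t_l}S_{aj}^2\Big)^{q/2}.$$

Entries beyond position $t_l$ satisfy $|S_{aj}|^q\le\nu_a/t_l$. By Jensen's inequality, the last term has expectation at most

$$\big(\pi\,\nu_a^{2/q}\,t_l^{1-2/q}\big)^{q/2}=\pi\nu_a(\pi t_l)^{q/2-1}=\epsilon\pi\nu_a .$$

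Now sum the first term over the rows of $S_A$. Rows held by $F$ contribute at most $\epsilon^2\pi n$ in expectation. In the other rows, item 1 of Lemma 5 excludes all positions up to $t_{l-1}$. By item 2, these rows contribute at most $(\eta+3\epsilon)M_l\pi n$. Altogether,

$$\mathbb E\,\Phi_A(x)\le Y\pi n. \tag{19}$$

The definition of $\kappa$ gives $|J|\,\Phi_A(e_{j_0})\le\kappa\Phi_A(x)$. Taking expectations and using (18) yields $\eta-4\epsilon\le\kappa Y$. Hence $Y\ge\eta/(2\kappa)$.

*Step 4: the code gives $e_{j_0}$ large weight, on rows where $x$ is negligible.* Let $E$ be the set of rows of $S_A$ with $\operatorname{pos}(a,j_0)\le t_{L+1}$. Unless $j_0$ is exceptional, every row with $\operatorname{pos}(a,j_0)\le t_L$ lies in $E$. The exceptional columns have total mass at most $\kappa\epsilon n$. By (18) and the choice of $l$,

$$\frac{\mathbb E\big[|J|\,\|(Se_{j_0})_E\|^q\big]}{\pi n}\ge M_1+\dots+M_L+\eta M_{L+1}-(4+\kappa)\epsilon\ge KY-5(K+\kappa)\epsilon . \tag{20}$$

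A given row satisfies $\operatorname{pos}(a,j_0)\le t_{L+1}$ with probability at most $\epsilon^2$. Also $\mathbb E[|(Sx)_a|^q\mid j_0]\le\pi\nu_a$. Therefore

$$\mathbb E\|(Sx)_E\|^q\le\epsilon^2\pi n. \tag{21}$$

*Step 5: the approximation ratio.* Let $x'=\pm(\theta|J|)^{1/q}e_{j_0}$ with an independent random sign. Put

$$z=x+x',\qquad P_1=\mathbb E\,\phi_A(z)^\top x,\qquad P_2=\mathbb E\,\phi_A(z)^\top x' .$$

Average over the new sign and apply Lemma 3 in each row. By (19), $0\le P_1\le Y\pi n$. For $P_2$, use the lower bound $|s|^q-|t|^q$ on $E$ and the lower bound $0$ elsewhere. By (20), (21) and $\theta\ge\epsilon$,

$$P_2\ge\theta\big(KY-6(K+\kappa)\epsilon\big)\pi n\ge\theta K'Y\pi n .$$

The last step uses $Y\ge\eta/(2\kappa)$ and $\kappa\le36\bar\rho$.

Apply (6) with $v=x+\alpha x'$. If $J\ne\emptyset$, then $\|v\|^q/\|z\|^q=(1+\alpha^q\theta)/(1+\theta)$. If $J=\emptyset$, all terms below vanish. Taking expectations gives

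$$P_1+\alpha P_2\le\rho(S)^{1/q}\Big(\frac{1+\alpha^q\theta}{1+\theta}\Big)^{1/q}(P_1+P_2).$$

Since $\alpha\ge1$, $P_2>0$ and $P_2\ge\theta K'P_1\ge0$, we have

$$\frac{P_1+\alpha P_2}{P_1+P_2}\ge\frac{1+\alpha\theta K'}{1+\theta K'}.$$

The proposition follows. ∎

For Theorem 1, apply the proposition with $L+1$ in place of $L$ and with $\bar\rho=\rho$. Since $\rho<\rho_{L+1}$, Lemma 4 gives $\theta,\alpha$ with $Q(K;\theta,\alpha)>\rho$. Fix $\epsilon\le\theta$ small enough that $K'>0$ and $Q(K';\theta,\alpha)>\rho$. Every code with $\rho(S)\le\rho$ must then have $\beta>\epsilon^\chi\log^{(L)}m$.

For Theorem 2, take $\epsilon=(\log^*m)^{-2}$ and $L=\log^*m-\log^*(\beta\epsilon^{-\chi})$. Then $\beta\le\epsilon^\chi\log^{(L-1)}m$ and $K\sim\eta^{-1}\log^*m$. If $\rho(S)>K$ there is nothing to prove, since $c_q\le1$. Otherwise take $\bar\rho=K$, so that $K'=K-O(1)$. For fixed $s>0$ and large $m$, take $\theta=s/K'\ge\epsilon$ and let $\alpha\to\infty$. This gives

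$$\rho(S)\ge K'\,\frac{s^{q-1}}{(1+s)^q},$$

and (9) completes the lower bound.

### B.2 Upper bound in Theorem 1

For $L=0$, store all the data on every node. For $L\ge1$, use the layered code of Section 4.

*Parameters.* Fix $0<\epsilon\le1/2$, and put $c=\epsilon^2\eta^2$ and $C=(2g+1)/c$. Let $d_{L+1}$ be the least power of two that is at least $m$. Going downward, let $d_{l-1}$ be the least power of two that is at least $C\log d_l$.

Choose a constant $d_*\ge16C^2$ such that, for all $d\ge d_*$, Lemma 1 applies to $r=d^2$, $e^{cd}\ge2$, and $(2C\log d)^{2g}\le d$. For fixed $L$ we have $d_2\to\infty$, so we may assume $d_2,\dots,d_{L+1}\ge d_*$. Then $b_{l-1}\le d_l$ for all $l\ge2$.

If $16C^2\le d\le4Cz$, then $2C\log d\le4C\log z$. By induction,

$$d_{L+1-i}\le4C\log^{(i)}m\qquad(0\le i\le L). \tag{22}$$

*One placement works for all stragglers.* Fix $A$. Call a block *bad* if its weight is less than $1-\epsilon$, or if it has level $l\ge2$ and contains at least $d_l$ bad blocks of level $l-1$. Otherwise call it good. Let $\varphi_l$ be the probability that a level-$l$ block is bad. Distinct blocks of one level are bad independently.

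By Hoeffding's inequality, a weight at level $l\le L$ is less than $1-\epsilon$ with probability at most $e^{-2cd_l}$. In particular $\varphi_1\le e^{-cd_1}$. If $\varphi_{l-1}\le e^{-cd_{l-1}}$, then

$$b_l\varphi_{l-1}\le d_l^{2g}\,d_l^{-(2g+1)}\le1/e, \tag{23}$$

and so

$$\varphi_l\le e^{-2cd_l}+(b_l\varphi_{l-1})^{d_l}\le e^{-2cd_l}+e^{-d_l}\le e^{-cd_l}.$$

The top block has weight $1$, so it is bad with probability at most $e^{-d_{L+1}}\le e^{-m}$. There are at most $2^m$ sets $A$. Hence some placement makes the top block good for all of them.

For each $A$, let $B_l$ be the set of points whose lowest good block has level $l$. A good block of level $l\ge2$ contains at most $d_lb_{l-1}\le r_l$ points of $B_l$. The hypotheses of Lemma 6 therefore hold with $K=1+L/\eta$ and $\delta\le2/(\eta d_2^2)$.

*Storage.* The number of rows per data point is

$$d_1+\sum_{l=2}^L\frac{d_l}{r_l}+\frac m{r_{L+1}}\le d_1+\frac2{d_2}.$$

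To equalize the loads, encode $m$ disjoint groups of $b_{L+1}$ points using the $m$ cyclic shifts of the node labels. Repeat this code as often as needed, padding the data with zero points. The hypotheses of Lemma 6 are preserved, and padding does not change $f$. If $n\ge m^2b_{L+1}$, padding multiplies the redundancy by at most $1+1/m$. Since $b_{L+1}\le(2m)^{2g}$, we may take $C_q=4g+2$. By (22), the redundancy is $O(\log^{(L)}m)$.

*Ratio.* As $m\to\infty$ we have $\delta\to0$. Inequality (12) gives (4) with $\bar\kappa\le K/(1-\epsilon)+o(1)$. For $q=1$ use $\rho(S)\le\bar\kappa$, and for $q>1$ use (7) and (13). In both cases,

$$\rho(S)\le\mathcal R_q\big(K/(1-\epsilon)\big)+o(1).$$

Since $\rho>\mathcal R_q(K)$, this is below $\rho$ for small $\epsilon$ and large $m$. ∎

### B.3 Upper bound in Theorem 2

Fix $1/\eta<\beta'<\beta$, then $\epsilon$, and then a sufficiently large $d_*$. Generate the same decreasing sequence from the top, and choose $L$ so that $d_2$ is its last term that is at least $d_*$. Then $d_*\le d_2\le e^{d_*/C}$. By (22), $\log^{(L-1)}m>1$, so $L\le\log^*m$.

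Only the first level changes. Use blocks of size $b_1=d_2$, and encode each with a $\lfloor\beta'b_1\rfloor\times b_1$ Vandermonde matrix $V$ with distinct evaluation points. Scale $V$ so that every submatrix $V'$ of $b_1$ rows satisfies $\|V'x\|\ge\|x\|$. Since $b_1$ is bounded, $\|Vx\|^q\le\Gamma\|x\|^q$ for a constant $\Gamma$ independent of $m$.

Send each row to an independent uniform node, and call a level-1 block bad if fewer than $b_1$ of its rows lie in $A$. Since $\eta\beta'>1$, Hoeffding's inequality gives $\varphi_1\le e^{-c'd_2}$, where $c'>0$ depends only on $\eta$ and $\beta'$. For large $d_*$ this implies $b_2\varphi_1\le1/e$. That inequality replaces (23) at $l=2$, and the placement argument of B.2 applies without further change. The redundancy is at most $(\beta'+2/d_*)(1+1/m)$, which is below $\beta$ for large $d_*$ and $m$.

Fix $A$. Let $\Phi$ be $\Phi_A$ with its level-1 contribution replaced by $\|x_{B_1}\|^q$. Lemma 6 applies to $\Phi$ with $K=1+\eta^{-1}\log^*m$ and $\delta\le2/(\eta d_*^2)$. For $\|x\|=1$ and large $d_*$,

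$$\tfrac14\le\Phi(x)\le\Phi_A(x)\le\Phi(x)+\Gamma .$$

Thus (4) holds with $\bar\kappa\le(K+\delta+\Gamma)/(1-\epsilon-2\delta)$, which bounds $\rho(S)$ when $q=1$.

For $q>1$, Hölder's inequality gives $\|\phi_A(x)-\nabla\Phi(x)/q\|_{q'}\le\Gamma+1$. By (7) and (13),

$$\rho(S)^{1/q}\le\mathcal R_q\Big(\frac K{1-\epsilon}\Big)^{1/q}\frac{1+72\delta'}{1-6\delta'}+4(\Gamma+1).$$

In both cases the terms containing $\Gamma$ are negligible as $m\to\infty$, and $\mathcal R_q(K)\sim c_qK$. Since $d_*$ can be arbitrarily large and $\epsilon$ arbitrarily small, the optimal ratio is at most $(c_q/\eta+o(1))\log^*m$. ∎

### B.4 Proof of Theorem 3

Assume $\rho(S)<\infty$, and write $\kappa=\kappa(S)$. Let $\mu_i$ be the sum of $\|S_{a,\cdot}\|_2^q$ over the rows $a$ of node $i$. Since $q>2$, a uniformly random sign vector $x$ satisfies $\mathbb E\Phi_A(x)\ge\sum_{i\in A}\mu_i$. Hence, for all $A$ and $j$,

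$$\frac1n\sum_{i\in A}\mu_i\le\kappa\sum_{i\in A}\|S_ie_j\|^q . \tag{24}$$

Take $t=(1-\eta)m/(4\beta)$. By (16), each node lies in at most $n/4$ of the sets $T_j(t)$, and at least $3n/4$ indices satisfy $|T_j(t)|\le m-k$. For each such $j$, average (24) over the $k$-sets disjoint from $T_j(t)$. This gives (24) with both sums taken over $i\notin T_j(t)$.

Now sum over these $j$. Each $\mu_i$ appears at least $n/2$ times on the left. Every entry on the right has position beyond $t$, and so satisfies $S_{aj}^2\le\|S_{a,\cdot}\|_2^2/t$. Therefore

$$\frac12\sum_i\mu_i\le\kappa\sum_{(a,j):\ \operatorname{pos}(a,j)>t}|S_{aj}|^q\le\kappa\,t^{1-q/2}\sum_i\mu_i .$$

Thus $\kappa\ge t^{q/2-1}/2$, and Lemma 2 gives the theorem. ∎
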